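\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,bm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\lam}{\bm{\lambda}}

\begin{document}

\title{Near-Optimal Deadline-Constrained Routing by Time-Sharing Takes $(\log\log L)^{1+o(1)}$ Queues per Node}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal policies for delivering packets ahead of strict deadlines keep one queue per remaining lifetime, which makes $L$ queues per node when the maximal lifetime is $L$. We determine how far this number can be reduced. The setting is a directed network with one destination, reliable unit-delay links, \emph{average} link capacities, and a constraint on \emph{total} timely throughput. The policies time-share among stationary rules that treat a packet according to its queue alone. Exact optimality can require $L-1$ queues. However, for any fixed $\varepsilon>0$, $O(\log\log L\,(\log\log\log L)^4)$ queues per node retain a fraction $1-\varepsilon$ of any feasible reliability level, at no more than its optimal cost. The bound is independent of the network size, and every admitted packet meets its original deadline. Conversely, we give an explicit network in which such policies need $\Omega(\log\log L)$ queues to retain any constant fraction. The construction behind the upper bound is centralized and assumes known arrival rates.
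\end{abstract}

\section{Introduction}

Services such as machine control and augmented reality have no use for a packet that misses its deadline. Their performance is therefore measured by \emph{timely throughput}, the rate of on-time delivery. An operator who provides it pays for link usage, and also for state: each class of packets that a node tells apart needs a queue, a forwarding entry, and a value of a header field.

Cai, Llorca, Tulino, and Molisch \cite{cai21,cai22} characterized the capacity region of such networks under average link capacities, and gave a distributed policy of near-optimal cost. Their design rests on \emph{lifetime queues}: every node sorts its packets into $L$ classes by the number of slots they have left. The same state appears in the price-based policies of Singh and Kumar \cite{singh}, in the forwarding probabilities of Tsanikidis and Ghaderi \cite{tsan}, and in recent learning-based controllers \cite{aygun}. It is not obvious that any of it can be spared, since a rounding error in the lifetime can recur at every hop, and an error of one slot can lose the packet.

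Previous work on routing state does not settle the matter. Without deadlines, Applegate and Thorup \cite{applegate} preserve link loads with as many labels as there are nodes and links. Zhang and Krunz \cite{krunz} route under delay bounds with two header bits, using heuristics to find low-cost paths. Approximation schemes for restricted shortest paths \cite{hassin} keep the deadline exact by rounding costs, but use a number of states per node at least proportional to the hop count. Approximate Pareto sets of paths are small \cite{diak}, but a forwarding table must also contain every suffix of each of its paths. We know of no published bound that is sublinear in $L$, independent of the network size, and near-optimal with exact deadlines.

In this paper, we find the number of queues needed in the model of \cite{cai21}, for policies that time-share among stationary rules. The results are the following.
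\begin{enumerate}
\item For fixed $\varepsilon>0$, $(\log\log L)^{1+o(1)}$ queues per node retain a fraction $1-\varepsilon$ of any feasible reliability level, with no extra capacity, cost, or lifetime.
\item In some networks, $\Omega(\log\log L)$ queues are needed to retain any constant fraction. In particular, no fixed number of queues guarantees a constant fraction.
\item The number of queues becomes linear in $L$ if no loss is tolerated, or if reliability is required of each arrival class separately.
\end{enumerate}

The construction borrows several known ideas. Link prices decouple the packets as in \cite{singh}. Thresholds are chosen by region growing \cite{awerbuch}, and packets carry randomized counters in the spirit of \cite{morris}. Section~\ref{sec:fallback} uses a deterministic analogue of the shifted distances of \cite{mpx}. It is related to offline incremental shortest paths \cite{gork}, where distances in nested graphs are represented with overhead polylogarithmic in the number of graphs.

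\section{System Model}

The network is a directed graph $(\mathcal V,\mathcal E)$ with a destination $d$. Time is slotted, and a transmission takes one slot and always succeeds. Link $e$ has an average capacity $C_e$ and a nonnegative cost per packet. Its \emph{load} is its long-term transmission rate, which must not exceed $C_e$. We write $\log$ for the base-2 logarithm and $z^+$ for $\max\{z,0\}$.

\subsection{Request Model}

Packets of lifetime $l\in\{1,\dots,L\}$ arrive at node $v\neq d$ at rate $\lambda_v^{(l)}$, i.i.d.\ over time. We call $(v,l)$ an \emph{arrival class}. A packet of this class is \emph{timely} if it reaches $d$ within $l$ slots. The \emph{reliability} of a policy is its timely throughput divided by $\|\lam\|_1$. The capacity region $\Lambda$ consists of the pairs $(\lam,\gamma)$ for which some policy has reliability at least $\gamma$ within the capacities. The least average cost of such a policy is $h^\star(\lam,\gamma)$.

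We use the following fact \cite[Prop.~2]{cai21}, proved in \cite{cai22}. Every point of $\Lambda$ is supported at cost $h^\star$ by a policy that forwards or holds each packet independently, with probabilities depending only on its node and remaining lifetime. We call it the \emph{lifetime policy}.

\subsection{Queuing System}

We keep the form of the lifetime policy, but let the designer choose what the queues mean.

\begin{definition}
A \emph{$k$-queue rule} has at most $k$ queues at each node. An exogenous packet is rejected or placed in a queue, with probabilities depending on its arrival class. In each slot, each queued packet is independently dropped, kept in some queue of its node, or sent to some queue of a neighbor. The probabilities depend only on its current node and queue.
\end{definition}

\begin{definition}
A \emph{$k$-queue policy} is a probability distribution on finitely many $k$-queue rules. Its loads, cost, and timely throughput are the corresponding averages over the rules.
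\end{definition}

These averages are the limits obtained by running the rules in turn over long frames, which average capacities permit. The lifetime policy is a single $L$-queue rule.

A \emph{table} is a rule in which every queue immediately forwards its packets to one fixed queue of one fixed neighbor. Its queues are also called \emph{labels}, and each label determines a \emph{route}. If all admitted packets are timely, pausing admission for $L$ slots empties the network, so tables can be changed with a loss that vanishes as the frames grow.

\subsection{Problem Formulation and Main Results}

For $\rho\in(0,1]$, let $k^\star(L,\rho)$ be the least $k$ with the following property. In every network with lifetimes at most $L$, and for every $(\lam,\gamma)\in\Lambda$, some $k$-queue policy meets the capacities with reliability at least $\rho\gamma$ and cost at most $h^\star(\lam,\gamma)$.

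\begin{proposition}\label{prop:upper}
For $0<\varepsilon<1$ and $L\ge16$,
\[
k^\star(L,1-\varepsilon)=O\Big(\frac{\log\log L}{\varepsilon^{6}}\,\log^4\frac{\log\log L}{\varepsilon}\Big).
\]
The bound is attained by time-sharing among at most $|\mathcal E|+1$ tables, under which every admitted packet is timely.
\end{proposition}

\begin{proposition}\label{prop:lower}
For fixed $\rho\in(0,1)$ and $L\to\infty$,
\[
k^\star(L,\rho)\ge(1-o(1))\,\frac{\ln\ln L}{4\ln(4/\rho)} .
\]
This holds already for acyclic networks with unit capacities, zero costs, and $\gamma=1$.
\end{proposition}

\begin{proposition}\label{prop:exact}
For each $L\ge2$, there is a network with $(\lam,1)\in\Lambda$ in which the following holds. Any $k$-queue policy that meets the capacities and delivers a fraction $\rho$ of \emph{every} arrival class on time has $k>\rho(L-1)-1$.
\end{proposition}

\begin{corollary}
We have $L-1\le k^\star(L,1)\le L$, while for every fixed $\rho\in(0,1)$,
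\[
k^\star(L,\rho)=(\log\log L)^{1+o(1)} .
\]
\end{corollary}

\begin{IEEEproof}
The first claim follows from Proposition~\ref{prop:exact} with $\rho=1$ and from the lifetime policy. The second combines Propositions~\ref{prop:upper} and~\ref{prop:lower}.
\end{IEEEproof}

In terms of headers, a fixed small loss of reliability lets the $\log L$-bit lifetime field be replaced by a label of $(1+o(1))\log\log\log L$ bits. For $k$-queue policies this length is optimal, including the leading constant.

\begin{remark}
The lower bounds concern $k$-queue policies as defined above. They do not cover policies that react to backlogs or change from slot to slot, which might encode information in the timing or order of packets. They count only the load of timely packets, so they remain valid if outdated packets are discarded for free, as in \cite{cai21}.
\end{remark}

\section{The Lower Bounds}

In this section, we prove Propositions~\ref{prop:lower} and~\ref{prop:exact}. A queue may split its packets over many links, so we first remove this freedom by a coupling.

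\begin{lemma}\label{lem:couple}
Fix a $k$-queue policy on an acyclic network, and take one test packet from each arrival class. Their trajectories can be coupled so that each has its law under the policy, and together they leave any node by at most $k$ distinct links.
\end{lemma}

\begin{IEEEproof}
Draw one rule from the policy. For each node and queue, draw independently the fate of a packet that enters the node in that queue: how long it stays and, if it leaves, its link and next queue. Let all test packets use these draws. No packet enters a node twice, so each has the correct law.
\end{IEEEproof}

\subsection{A Chain of Hubs}

Fix $N$, and take hubs $v_N,\dots,v_1$ and $v_0=d$. Join $v_t$ to $v_{t-1}$ by internally disjoint paths, called \emph{lanes} $j=t,\dots,N$. Lane $j$ has $(N+1)^j$ links of capacity $1$. Class $i$ arrives at $v_i$ at rate $1$, with lifetime $i(N+1)^i$.

Sending class $i$ along lane $i$ at every hub shows that $(\lam,1)\in\Lambda$. A timely packet of class $i$ never uses a lane $j>i$, since that lane alone exceeds its lifetime. Thus the urgent classes at $v_t$ are those with $i-t$ small, and every class is urgent somewhere. We show that a hub must distinguish about $\log N$ scales of $i-t$.

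\begin{IEEEproof}[Proof of Proposition~\ref{prop:lower}]
Take a $k$-queue policy of reliability at least $\rho$ that meets the capacities. Let $\alpha=\rho/4$, and assume $\alpha N>1$. Apply Lemma~\ref{lem:couple}, and let $S$ be the set of classes whose test packet is timely, so that $\E|S|\ge\rho N$.

Charge $1/(j-t+1)$ for using lane $j$ out of $v_t$, and let $\Phi$ be the total paid by the timely test packets. The capacities give
\begin{equation}\label{eq:phiup}
\E\,\Phi\le\sum_{t=1}^N\sum_{j=t}^N\frac1{j-t+1}\le N(1+\ln N).
\end{equation}

Call $t$ \emph{dense} if $|S\cap[t,i]|\ge\alpha(i-t+1)$ for all $i\in[t,N]$. Scan $1,\dots,N$ from the left. At a dense $t$, advance by one. At any other $t$, skip an interval $[t,i]$ that violates the condition. The skipped intervals hold at most $\alpha N$ elements of $S$, so at least $|S|-\alpha N$ indices are dense. At least $|S|-2\alpha N$ of them also satisfy $N-t+2\ge\alpha N$.

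Fix such a $t$. Density implies $t\in S$, and class $t$ must use lane $t$. The lanes by which timely test packets leave $v_t$ are therefore $t=j_1<\dots<j_q$, with $q\le k$. Put $b_a=j_a-t+1$ and $b_{q+1}=N-t+2$. For $i\in[t,N]$, let $\pi(i)=1/b_a$, where $a$ is the largest index with $j_a\le i$.

Each class $i\in S\cap[t,N]$ pays at least $\pi(i)$ at $v_t$. Since $\pi$ is positive and nonincreasing and $t$ is dense, summation by parts bounds the payment at $v_t$ from below by
\begin{align*}
\alpha\sum_{i=t}^N\pi(i)&=\alpha\sum_{a=1}^q\Big(\frac{b_{a+1}}{b_a}-1\Big)\\
&\ge\alpha k\big((\alpha N)^{1/k}-1\big).
\end{align*}
The last step is the AM--GM inequality, after adding $k-q$ ratios equal to $1$. Summing over $t$, taking expectations, and using \eqref{eq:phiup}, we obtain
\begin{equation}\label{eq:tradeoff}
k\big((\rho N/4)^{1/k}-1\big)\le 8(1+\ln N)/\rho^2 .
\end{equation}

Let $z=\ln(\alpha N)/k$. Since $e^z-1\ge ze^{z/2}$, \eqref{eq:tradeoff} gives $e^{z/2}\le16/\rho^2$ for large $N$. Hence $k\ge\ln(\alpha N)/(4\ln(4/\rho))$. Finally, take the largest $N$ with $N(N+1)^N\le L$, for which $\ln N=(1-o(1))\ln\ln L$.
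\end{IEEEproof}

\subsection{Exact and Per-Class Reliability}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:exact}]
Join one source to a hub by a link of ample capacity. Join the hub to $d$ by lanes $j=1,\dots,L-1$, where lane $j$ has $j$ links of capacity $(L+1)^j$. Class $j$ has lifetime $j+1$ and rate $(L+1)^j$, so $(\lam,1)\in\Lambda$.

Timely packets of class $j$ use only lanes $1,\dots,j$, and the first $j-1$ lanes have total capacity below $(L+1)^j/L$. Test packet $j$ therefore uses lane $j$ with probability at least $\rho-1/L$. By Lemma~\ref{lem:couple}, at most $k$ of these events occur together. Hence $k\ge(L-1)(\rho-1/L)>\rho(L-1)-1$.
\end{IEEEproof}

\section{The Priced Problem}

In this section, we reduce Proposition~\ref{prop:upper} to the design of one table for given link prices. Fix $(\lam,\gamma)\in\Lambda$, and put $\eta=\varepsilon/17$.

Record the routes of the timely packets under the lifetime policy, and erase their loops. This gives a finite family $\cP$ of simple paths to $d$, with rates $f_P>0$. Each $P\in\cP$ is tagged with an arrival class whose lifetime is at least the length $|P|$, and the rates tagged with a class sum to at most its arrival rate. The total rate $F$ is at least $\gamma\|\lam\|_1$, and we may assume $F>0$. The resulting load vector $\bm x$ meets the capacities and costs at most $h^\star$.

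A \emph{configuration} is a table together with a decision for each $P\in\cP$. The path is either rejected, or assigned to a label at its first node whose route $W_P$ ends at $d$ and has $|W_P|\le|P|$. Sources implement it by splitting their arrivals at random into streams of rates $f_P$.

For link prices $\bm y\succeq0$, let $y(W)$ be the total price of a walk $W$, with links counted by multiplicity.

\begin{proposition}\label{prop:priced}
For every $\bm y\succeq0$, there is a configuration whose number of labels per node obeys the bound of Proposition~\ref{prop:upper}, and for which
\begin{multline}\label{eq:priced}
\sum_{P\text{ assigned}}f_P\big(1-y(W_P)\big)\\
\ge\sum_{P\in\cP}f_P\big(1-y(P)\big)-17\eta F .
\end{multline}
\end{proposition}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:upper} from Proposition~\ref{prop:priced}]
There are finitely many configurations $c$ within the label bound. Let $F_c$ and $\bm x_c$ be their throughputs and loads. Maximize $\sum_cw_cF_c$ over probability vectors $\bm w$ with $\sum_cw_c\bm x_c\preceq\bm x$. This linear program is feasible, since all paths may be rejected. By duality, its value is
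\[
\min_{\bm y\succeq0}\ \max_c\ \big[F_c-\langle\bm y,\bm x_c\rangle+\langle\bm y,\bm x\rangle\big],
\]
which is at least $(1-\varepsilon)F$ by \eqref{eq:priced}. A basic optimal solution uses at most $|\mathcal E|+1$ configurations. Its loads are at most $\bm x$, so it meets the capacities and costs at most $h^\star$.
\end{IEEEproof}

\begin{remark}
No link load increases, so the argument applies to several commodities one at a time. It also applies to service chains through the layered graph of \cite{layered}. The bound then counts queues per commodity at each node of that graph.
\end{remark}

\section{Proposed Control Policy}

In this section, we prove Proposition~\ref{prop:priced}. The idea is that a packet buys some slack by taking a slightly more expensive route. If no route can save much more time than this slack, a short randomized counter is enough to steer the packet. We arrange this by sorting the paths into $O(\log L)$ groups that use nested subnetworks. We then let the groups share a system of fallback routes, so that each node serves only a few of them.

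Paths with $y(P)>1$ contribute negative terms to the right side of \eqref{eq:priced}, and we reject them. The parameters are
\begin{gather*}
n=\lceil\log L\rceil+1,\qquad s_j=2^{j-3},\qquad A=8/\eta,\\
T=\Big\lceil\frac{\ln 2n}{\ln(1+\eta)}\Big\rceil,\quad \beta=\frac\eta T,\quad r=\Big\lceil\log\frac{8A}{\beta}\Big\rceil .
\end{gather*}

\subsection{Sorting the Paths by Slack}

Split each node $v$ into copies $(v,a)$, indexed by the \emph{cell} $a\in\{0,\dots,\lfloor1/\eta\rfloor\}$. A path through $v$ is regarded as passing through the copy $(v,a)$ for which its remaining price lies in $[a\eta,(a+1)\eta)$. Cells never increase along a path, and all paths end at the \emph{sink} $(d,0)$. Until the final count of labels, a node means such a copy. Walks end at the sink, and $P_u$ denotes the suffix of $P$ from $u$.

We construct families $\cP_n\supseteq\dots\supseteq\cP_0$, where $\cP_n$ holds all paths of price at most $1$. Let $H_j$ be the graph formed by the paths of $\cP_j$. For $u\in H_j$, let $I_j(u)$ be the smallest interval containing $y(P_u)$ for all $P\in\cP_j$ through $u$. Its width $|I_j(u)|$ is less than $\eta$.

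\begin{definition}
At stage $j$, a walk in $H_j$ is \emph{$B$-tame} if each of its suffixes has a price within $B$ of $I_j(u)$, where $u$ is the first node of that suffix. A path $P\in\cP_j$ is \emph{$(\sigma,B)$-improvable} if some $B$-tame walk from its first node has length at most $|P|+\frac12-\sigma$.
\end{definition}

The stages run in the order $j=n,\dots,1$. At stage $j$, for $t=0,\dots,T$, let $\cI_t$ be the set of paths in $\cP_j$ that are $\big((2-t/T)s_j,\ 2\eta+t\beta\big)$-improvable. These sets increase with $t$. Writing $f(\cdot)$ for total rate, there is a $t\ge1$ with
\begin{equation}\label{eq:grow}
f(\cI_t\setminus\cI_{t-1})\le\eta\big(f(\cI_{t-1})+F/n\big).
\end{equation}
Otherwise $f(\cI_T)+F/n>(1+\eta)^TF/n\ge2F$, which is impossible. For this $t$, set
\begin{gather*}
\sigma_j=(2-t/T)s_j,\qquad B_j=2\eta+t\beta\in[2\eta,3\eta],\\
\cC_j=\cI_{t-1},\qquad\cP_{j-1}=\cP_j\setminus\cI_t ,
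\end{gather*}
and reject the paths of $\cI_t\setminus\cI_{t-1}$. We call $\cC_j$ \emph{group} $j$.

At stage $1$, each path is its own witness for membership in $\cI_0$, because $2s_1=\frac12$. Hence $\cP_0=\emptyset$, and we let $\cP_i$ and $H_i$ be empty for all $i\le0$. The groups are disjoint, so by \eqref{eq:grow} the stages reject a total rate of at most $2\eta F$.

The paths that survive a stage cannot be shortened by much.

\begin{lemma}\label{lem:local}
Let $P\in\cP_{j-1}$ pass through $u$. Let $W$ be a walk from $u$ that is $B_j$-tame at stage $j$, with $|y(W)-y(P_u)|\le B_j$. Then $|W|\ge|P_u|-\sigma_j$.
\end{lemma}

\begin{IEEEproof}
Follow $P$ up to $u$, and then $W$. At each node before $u$, the remaining price differs from that of $P$ by $y(W)-y(P_u)$. The combined walk is thus $B_j$-tame, while $P$ is not $(\sigma_j,B_j)$-improvable.
\end{IEEEproof}

\begin{lemma}\label{lem:global}
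Let $P\in\cP_j$ pass through $u$. Every walk $W$ from $u$ in $H_j$ satisfies
\[
|W|\ge|P_u|-As_j\big(1+y(W)\big).
\]
\end{lemma}

\begin{IEEEproof}
For $j=n$, this follows from $|P_u|\le L\le4s_n$. Let $j<n$. Cut $W$ into consecutive pieces, ending a piece as soon as a link changes the cell, takes the price of the piece above $\eta$, or reaches the sink. There are at most $1/\eta+y(W)/\eta+1\le2(1+y(W))/\eta$ pieces.

Consider a piece $U$ from $u'$ to $u''$ that starts in cell $a$. Choose $Q\in\cP_j$ containing its last link. Let $Q'$ be the path chosen for the preceding piece, or $P$ if there is none. Form the walk that follows $U$ and then $Q_{u''}$. At the tail of each link of $U$, the cell is $a$ and the remaining price of this walk lies in $[a\eta,(a+2)\eta)$. Its later suffixes are suffixes of $Q$. The walk is therefore $2\eta$-tame at stage $j+1$, and its price is within $2\eta$ of $y(Q'_{u'})$. Lemma~\ref{lem:local} gives
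\[
|U|+|Q_{u''}|\ge|Q'_{u'}|-\sigma_{j+1}\ge|Q'_{u'}|-4s_j .
\]
These inequalities telescope over the pieces.
\end{IEEEproof}

\subsection{Fallback Routes}\label{sec:fallback}

Call the positive multiples of $r$ up to $n$ \emph{levels}. We build routes for every level $i$ that may be slightly too long on the scale $s_i$. All levels together use only $O(T/\eta)$ labels per node.

\begin{lemma}\label{lem:fallback}
There is a table with $O(T/\eta)$ labels per node with the following property. For each level $i$ and each $u\in H_i$, some label at $u$ has a route $W_i(u)$ in $H_i$ such that, for all $P\in\cP_i$ through $u$,
\[
|W_i(u)|\le|P_u|+2^{r+1}s_i,\quad y(W_i(u))\le y(P_u)+2\eta .
\]
\end{lemma}

\begin{IEEEproof}
\emph{Trees.} Let $\theta_i=2^rs_i$. Take a shortest-path tree of $H_i$ toward the sink for the link weights $y_e+1/\theta_i$. Let $\ell_i(u)$ and $c_i(u)$ be the length and price of its path from $u$. We omit $u$ when it is fixed.

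Comparison with $P_u$ gives $c_i+\ell_i/\theta_i\le y(P_u)+|P_u|/\theta_i$. With Lemma~\ref{lem:global}, this yields $c_i\le y(P_u)+2^{-r}A(1+c_i)$. Since $2^{-r}A\le\beta/8$ and $y(P_u)\le1$, we get $c_i\le2$, and then
\begin{equation}\label{eq:tree}
c_i\le y(P_u)+\eta,\qquad -3As_i\le\ell_i-|P_u|\le\theta_i .
\end{equation}
Let $i'<i$ be levels with $u\in H_{i'}$. Apply \eqref{eq:tree} to both, with a common $P\in\cP_{i'}$, and note that $\theta_{i'}\le s_i$. This gives the first inequality in
\begin{equation}\label{eq:mono}
\ell_{i'}\le\ell_i+4As_i,\qquad c_i\le c_{i'}+\beta/2 .
\end{equation}
The second follows from $c_i\le c_{i'}+(\ell_{i'}-\ell_i)/\theta_i$, which holds because $H_{i'}\subseteq H_i$.

\emph{Labels.} Let $\omega(i)$ be the exponent of the largest power of $2$ dividing $i/r$, so that $\omega(i)\le\log n\le T$. Put
\[
z_i(u)=c_i(u)-\beta\,\omega(i)\in[-\eta,2].
\]
The levels $i$ with $u\in H_i$ are consecutive. Call one of them \emph{active} at $u$ if its $z$-value is strictly below that of every lower one. The active levels are the labels at $u$.

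A packet that starts or arrives at $u$ with level $i$ switches to the lowest minimizer of $z_{i'}(u)$ among levels $i'\le i$ with $u\in H_{i'}$. This level is active, and the packet follows one link of its tree. Levels never increase, so the packet stays in $H_i$ and reaches the sink. This defines $W_i(u)$.

The price paid so far plus the current $z$-value is unchanged by a move and does not increase at a switch. Hence $y(W_i(u))\le c_i(u)+\beta T\le y(P_u)+2\eta$. By \eqref{eq:mono}, leaving a level $h$ lengthens the remaining tree path by at most $4As_h$, and each level is left at most once. Hence $|W_i(u)|\le\ell_i(u)+8As_i\le|P_u|+2\theta_i$.

\emph{Counting.} By \eqref{eq:mono}, any two levels $i'<i$ at $u$ satisfy
\begin{equation}\label{eq:z}
z_i\le z_{i'}+\beta/2-\beta\big(\omega(i)-\omega(i')\big).
\end{equation}
Two successive active levels have different values of $\omega$. Otherwise some level strictly between them has a larger $\omega$, and by \eqref{eq:z} a smaller $z$ than the lower of the two. This would produce an active level in between.

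Along the active levels, $z$ decreases within a range shorter than $3$. By \eqref{eq:z}, a rise of $\omega$ by $b\ge1$ lowers $z$ by at least $b\beta/2$. The rises of $\omega$ therefore total at most $6/\beta$, and its falls total at most $6/\beta+T$. There are at most $1+12/\beta+T=O(T/\eta)$ active levels.
\end{IEEEproof}

\subsection{Price Counters}

The next lemma turns slack into on-time delivery. Its labels track price, and their number is polylogarithmic in the ratio $R$ between the largest possible saving of time and the slack.

\begin{lemma}\label{lem:counter}
Let $D$ be a finite directed graph with a sink reachable from every node. Let its arcs have lengths at least $1$ and nonnegative prices, and let $s>0$ and $R\ge1$. There is a random table on $D$, on a fixed set of $O(\eta^{-4}\log^3(R/\eta))$ labels per node, with the following property. Suppose that a node $u$ and real numbers $l$ and $c\le2$ satisfy:
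\begin{itemize}
\item[(i)] some walk from $u$ has length at most $l-s$ and price at most $c$;
\item[(ii)] every walk $W$ from $u$ has $|W|\ge l-Rs(1+y(W))$.
\end{itemize}
Then some fixed label at $u$ has a route $W$ with
\[
\Pr\{|W|>l\}\le2\eta,\qquad\E\,y(W)\le c+4\eta .
\]
\end{lemma}

\begin{IEEEproof}
\emph{The table.} Put
\[
M=\Big\lceil\frac{\ln4R}{\ln(1+\eta)}\Big\rceil,\ \ \Delta=\frac{\eta}{2M},\ \ K=\Big\lceil\frac{12}{\Delta^2}\ln\frac{144R}{\eta\Delta}\Big\rceil .
\]
The labels are the counter values $m\in\{0,\dots,3K\}$, which is within the stated bound. Consider the following decision process. A packet with counter $m$ chooses an outgoing arc $e$ and draws a Poisson variable $\nu$ of mean $Ky_e$. It is charged the length of $e$ plus $8Rs(\nu-m)^+$, and its counter becomes $(m-\nu)^+$. The process stops at the sink.

This is a finite stochastic shortest path problem with positive step costs and a policy that terminates from every state. In such a problem, one deterministic stationary policy minimizes the expected total charge from all states, and value iteration converges to the optimal value $\Psi$ \cite{bt}. Fix such a policy.

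Value iteration shows that $\Psi(v,m)$ is nonincreasing in $m$. If the policy moves from $(v,m)$ to node $v'$, it follows that $\Psi(v,m)\ge1+\Psi(v',m)$. Since the counter never increases, no state is visited twice. We may therefore draw $\nu$ in advance, independently for each state, without changing the law of any single route. These draws define the random table.

\emph{The initial label.} For $x\ge c$, let $g(x)$ be the maximum of $l-|W|$ over walks from $u$ of price at most $x$. By (i) and (ii), $s\le g\le4Rs$ on $[c,3]$. Divide $[c,c+\eta]$ into $M$ intervals of width $2\Delta$. Since $(1+\eta)^M\ge4R$, one of them, say $[x,x']$, satisfies
\begin{equation}\label{eq:flat}
g(x')\le(1+\eta)\,g(x).
\end{equation}
Start from the label $m=\lfloor K(x+\Delta)\rfloor$. Let $W$ be its route and $Y=y(W)$.

Realize the successive draws along the route as increments of one Poisson process $\Pi$ of rate $K$, over consecutive intervals whose widths are the arc prices. The total charge is then $|W|+8RsX$, where $X=(\Pi(Y)-m)^+$. Define
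\begin{gather*}
\xi=\E\big(\Pi(x)-m\big)^+,\\
Z=\sum_{h=0}^\infty\big(m+2+h-\Pi(x'+h)\big)^+ .
\end{gather*}

To bound these, let $a=\Delta/6$, and use $z^+\le e^{az}/a$ together with $\E\,e^{\pm a\Pi(t)}\le e^{Kt(\pm a+a^2)}$. Since $x'\le3$ and $K(a-a^2)-a\ge1$, we get $\xi\le a^{-1}e^{a-K\Delta^2/12}$, and term $h$ of $Z$ has mean at most $a^{-1}e^{2a-K\Delta^2/12-h}$. Hence
\begin{equation}\label{eq:tails}
\max\{\xi,\E Z\}\le\frac{12}{\Delta}\,e^{-K\Delta^2/12}\le\frac{\eta}{12R}.
\end{equation}

\emph{The guarantee.} One available strategy follows a walk attaining $g(x)$. Optimality therefore gives
\begin{equation}\label{eq:opt}
\E|W|+8Rs\,\E X\le l-g(x)+8Rs\,\xi .
\end{equation}
If $Y\le x'$, then $l-|W|\le g(x')$. If $Y>x'$, the term $h=\lfloor Y-x'\rfloor$ of $Z$ shows that
\begin{equation}\label{eq:excess}
1+Y-x'\le2+h\le X+Z .
\end{equation}
In that case (ii) and $x'\le3$ give $l-|W|\le4Rs(X+Z)$. So in all cases the quantity
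\[
\Xi=|W|-l+g(x')+4Rs(X+Z)
\]
is nonnegative, and it is at least $g(x')$ when $|W|>l$. By \eqref{eq:flat}--\eqref{eq:opt},
\begin{align*}
&g(x')\Pr\{|W|>l\}+4Rs\,\E X\le\E\,\Xi+4Rs\,\E X\\
&\qquad\le g(x')-g(x)+8Rs\,\xi+4Rs\,\E Z\\
&\qquad\le\eta\,g(x)+\eta s\le2\eta\,g(x').
\end{align*}
Thus $\Pr\{|W|>l\}\le2\eta$, and $\E X\le2\eta$ because $g(x')\le4Rs$. Finally, \eqref{eq:excess} gives $\E Y\le x'+\E X+\E Z\le c+4\eta$.
\end{IEEEproof}

\subsection{Assembling the Table}

For group $j$, let $i(j)$ be the largest integer multiple of $r$ that is at most $j-2r$. Thus $j-i(j)<3r$. Call a node $u$ other than the sink an \emph{exit} of group $j$ if
\[
u\in H_{i(j)}\quad\text{and}\quad|I_j(u)|-|I_{i(j)}(u)|\le\beta .
\]
Form $D_j$ from $H_j$ by replacing the outgoing links of each exit $u$ with a single arc to the sink. This arc has the length and price of the fallback route $W_{i(j)}(u)$. Apply Lemma~\ref{lem:counter} to $D_j$ with
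\[
s=s_j/(2T),\qquad R=4AT .
\]

The final table is the union of these $n$ random tables and the table of Lemma~\ref{lem:fallback}. At an exit $u$ of group $j$, all counter labels of that group are replaced by the fallback label of $W_{i(j)}(u)$. A packet thus follows its counter until it reaches an exit or the sink, and follows a fallback route from an exit onward.

\subsection{Performance Analysis}

We first check that being forced out at an exit leaves a packet enough slack.

\begin{lemma}\label{lem:check}
For each $Q\in\cC_j$, conditions (i) and (ii) of Lemma~\ref{lem:counter} hold in $D_j$ at the first node of $Q$, with $l=|Q|+\frac12$ and $c=y(Q)+9\eta\le2$.
\end{lemma}

\begin{IEEEproof}
Each walk in $D_j$ expands to a walk in $H_j$ of the same length and price. Since $Rs=2As_j$ and $\frac12\le2s_j$, Lemma~\ref{lem:global} implies (ii).

For (i), the definition of $\cC_j$ provides a $(B_j-\beta)$-tame walk $W$ from the first node of $Q$ with
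\[
|W|\le l-\sigma_j-2s,\qquad y(W)\le y(Q)+4\eta .
\]
If $W$ meets no exit, we are done. Otherwise, let $W_u$ be its suffix from the first exit $u$ that it meets, and write $i=i(j)$.

The price $y(W_u)$ is within $B_j-\beta$ of $I_j(u)$. Since $u$ is an exit and $I_i(u)\subseteq I_j(u)$, it is within $B_j$ of $I_i(u)$. That interval is narrower than $B_j$ and its endpoints are attained, so some $P\in\cP_i\subseteq\cP_{j-1}$ through $u$ has $|y(W_u)-y(P_u)|\le B_j$. Lemma~\ref{lem:local} gives $|P_u|\le|W_u|+\sigma_j$.

Now replace $W_u$ by the fallback route $W_i(u)$. By Lemma~\ref{lem:fallback}, the length grows by at most $\sigma_j+2^{r+1}s_i$, and $2^{r+1}s_i\le2^{1-r}s_j\le s$. The price grows by at most $B_j+2\eta\le5\eta$. The new walk satisfies (i).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:priced}]
\emph{Value.} For each $Q$ in a group, take the label given by Lemmas~\ref{lem:counter} and~\ref{lem:check}. Assign $Q$ to it if its route has length at most $|Q|$, and reject $Q$ otherwise. Lengths are integers, so rejection has probability at most $2\eta$. The expected price of the route is at most $y(Q)+13\eta$.

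In expectation, $Q$ thus contributes at least $f_Q(1-y(Q)-15\eta)$ to the left side of \eqref{eq:priced}. The paths rejected during the stages account for at most $2\eta F$. Hence \eqref{eq:priced} holds in expectation, and therefore for some realization of the table.

\emph{Number of labels.} Fix a node $u$ other than the sink. Group $j$ needs counter labels at $u$ only if $u\in H_j$ and $u$ is not an exit of that group. This can happen in two ways.

First, $u$ may lie in $H_j$ but not in $H_{i(j)}$. The graphs are nested and $j-i(j)<3r$, so this holds for at most $3r$ groups.

Second, $u$ may lie in $H_{i(j)}$ with $|I_j(u)|-|I_{i(j)}(u)|>\beta$. The widths $|I_h(u)|$ are nondecreasing in $h$ and less than $\eta$. Each of their increments enters at most $3r$ of these differences. This case therefore holds for at most $3r\eta/\beta=3rT$ groups.

Each physical node has at most $1+1/\eta$ copies, so its number of labels is
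\[
O\Big(\frac1\eta\Big(\frac T\eta+\frac{rT}{\eta^{4}}\log^3\frac T\eta\Big)\Big).
\]
Substituting $T=O(\eta^{-1}\log\log L)$ and $r=O(\log(T/\eta))$ gives the bound of Proposition~\ref{prop:upper}.
\end{IEEEproof}

\section{Conclusion}

We studied how much of the lifetime queuing system of \cite{cai21} is needed under average link capacities, for policies that time-share among stationary rules. In the worst case, a linear number of queues is needed for exact optimality or per-class reliability. For any fixed fraction below one of the total timely throughput, the number is $(\log\log L)^{1+o(1)}$, and the two bounds differ by a factor $O((\log\log\log L)^4)$.

The upper bound is an existence result. It uses the arrival rates and the whole topology, its constants are large, and it may exceed a link's capacity during a frame while meeting it on average. We leave open whether a distributed algorithm can attain it, and whether it holds for a single stationary rule that lets a small fraction of packets expire.

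\end{document}
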